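# A BREAKDOWN-FREE Q-OR KRYLOV SUBSPACE METHOD WITH SHARP RESIDUAL AND SINGULAR VALUE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meurant's optimal quasi-orthogonal residual (Q-OR) method reproduces the GMRES residual norms. However, it breaks down when GMRES stagnates, and its basis is nearly singular when GMRES nearly stagnates. We remove both restrictions, in exact arithmetic. For every real nonsingular system and every threshold $0<\eta<1$, we construct a basis of unit vectors for which all the Q-OR iterates exist. They equal the GMRES iterates at each step where the ratio of consecutive GMRES residual norms is at most $\eta$. At the other steps, the residual norm exceeds that of GMRES by a factor of at most $\sqrt{(1+\eta)/(2\eta^2)}$. The smallest singular value of the basis is always at least $\sqrt{(1-\eta)/(1+\eta)}$. Neither constant can be improved while the other guarantees are kept. For $\eta\ge 1/2$, on each individual system, the condition number of the basis is within an absolute factor of the smallest one compatible with the residual bound.

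**Key words.** linear systems, Krylov methods, Q-OR algorithm, GMRES stagnation

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction

Let $Ax=b$ be a linear system with a real nonsingular matrix of order $n$. Starting from zero, a Krylov method takes its $k$th iterate in $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. The smallest possible residual norm, denoted by $\rho_k$, is that of GMRES [13]. Every ascending basis of the Krylov subspaces also defines a Q-OR method, whose iterates come from square Hessenberg systems [3].

An orthonormal basis gives FOM. Its iterates do not exist at the steps where GMRES stagnates [1]. Chen and Meurant [2] showed that the best FOM residual norm up to step $k$ is at most $\sqrt{k+1}\,\rho_k$, and that this factor is sharp. Meurant [10, Theorem 3.1] constructed a non-orthogonal basis whose Q-OR residual norms are exactly $\rho_k$, provided there is no breakdown. This hypothesis fails when GMRES stagnates. A random perturbation is proposed as a remedy in [10, Section 7], and its analysis is left open.

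Up to signs, the basis of [10] consists of the normalized GMRES residuals. Jiránek, Rozložník, and Gutknecht [8] studied this basis in connection with simpler GMRES and related its conditioning to the decrease of the residual norms. If $\rho_k\le\eta\rho_{k-1}$ at *every* step, then [10, Theorem 4.5] bounds its smallest singular value from below by $\sqrt{(1-\eta)/(1+\eta)}$. A single step of near stagnation makes it nearly singular.

The closest remedy is the adaptive simpler GMRES method of Jiránek and Rozložník [7], from which we borrow the threshold test on $\rho_k/\rho_{k-1}$. At slow steps, it replaces the residual by a vector of $A\mathcal K_k$. This is suitable for a minimum residual method, but the Q-OR iterate for such a basis vector does not exist; see Lemma 2.2. The idea of accepting a slightly larger residual to avoid a degenerate step also appears in the work of Sleijpen and van der Vorst on BiCGstab [14].

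Our goal is to obtain the singular value bound $\sqrt{(1-\eta)/(1+\eta)}$ with *no assumption on the convergence of GMRES*, for a Q-OR method that cannot break down. The method gives the GMRES iterate whenever $\rho_k\le\eta\rho_{k-1}$, and otherwise it loses at most a factor depending only on $\eta$. For instance, with $\eta=0.99$, all residual norms are within $0.8\%$ of those of GMRES, and all singular values of the basis exceed $0.07$, for every system and every number of steps. All results are for exact arithmetic.

Section 2 describes Q-OR methods in terms of the GMRES residuals. Section 3 gives the construction, two technical lemmas, and the main result, Theorem 3.3. In Section 4 we prove that its constants are sharp and, for $\eta\ge1/2$, that the condition number is nearly optimal on every system. Section 5 gives an implementation, and Section 6 concludes the paper.

## 2. Q-OR Krylov methods

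We take $\|b\|=1$ and $x_0=0$, and we set $\mathcal K_0=\{0\}$. Norms are Euclidean, $\kappa=\sigma_{\max}/\sigma_{\min}$, and $X\succeq Y$ means that $X-Y$ is positive semi-definite. Let $d$ be the largest dimension of the subspaces $\mathcal K_k$. The GMRES residual $r_k^G\in b+A\mathcal K_k$ is orthogonal to $A\mathcal K_k$. Its norm satisfies $\rho_k>0$ for $k<d$, and $\rho_d=0$.

By a *basis* we mean unit vectors $v_1=b,v_2,\dots,v_d$ such that the columns of $V_k=[v_1,\dots,v_k]$ span $\mathcal K_k$ for each $k$. Then
$$
AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T, \tag{2.1}
$$
where $H_k$ is upper Hessenberg and the last term is absent for $k=d$. If $H_k$ is nonsingular, the Q-OR iterate is $x_k^O=V_kH_k^{-1}e_1$, and for $k<d$ its residual $r_k^O$ is a multiple of $v_{k+1}$. Otherwise we put $\|r_k^O\|=\infty$. For every basis, $H_d$ is nonsingular and $x_d^O=A^{-1}b$. Hence only the steps $k<d$ need attention.

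Put $u_0=z_0=b$ and, for $1\le k<d$,
$$
u_k=\frac{r_k^G}{\rho_k},\qquad a_k=\frac{\rho_k}{\rho_{k-1}}\in(0,1],\qquad s_k=\sqrt{1-a_k^2}.
$$
Stagnation means $a_k=1$. The next two lemmas express the standard geometry of these methods; see [3]. We include the short proofs.

**LEMMA 2.1.** *For $0\le j\le k<d$, the subspace $\mathcal K_{k+1}$ is the orthogonal sum of $A\mathcal K_k$ and $\operatorname{span}\{u_k\}$, and the orthogonal projection of $u_k$ onto $\mathcal K_{j+1}$ is $(\rho_k/\rho_j)u_j$. For $k\ge1$ there is a unit vector $z_k\in\mathcal K_{k+1}$, orthogonal to $\mathcal K_k$, such that*
$$
u_k=a_ku_{k-1}+s_kz_k. \tag{2.2}
$$
*The vectors $q_j=a_jz_j-s_ju_{j-1}$, $j=1,\dots,k$, are orthonormal and span $A\mathcal K_k$.*

*Proof.* The first assertion follows by counting dimensions. The vector $u_k$ is orthogonal to $A\mathcal K_j$ and to $r_j^G-r_k^G\in A\mathcal K_k$. Thus $u_k^Tu_j=\rho_k/\rho_j$, which gives the projection. Taking $j=k-1$ and choosing the sign of $z_k$ yields (2.2).

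The unit vector $q_k\in\mathcal K_{k+1}$ is orthogonal to $u_k$, so it lies in $A\mathcal K_k$. It is orthogonal to $A\mathcal K_{k-1}$ because $z_k$ and $u_{k-1}$ are. ∎

Up to signs, the $z_k$ are the Arnoldi vectors. When $s_k=0$, either sign may be used.

**LEMMA 2.2.** *For any basis and $1\le k<d$, the matrix $H_k$ is nonsingular if and only if $u_k^Tv_{k+1}\neq0$. In that case,*
$$
r_k^O=\frac{\rho_k}{u_k^Tv_{k+1}}\,v_{k+1}.
$$

*Proof.* By (2.1), $H_ky=0$ if and only if $AV_ky$ is a multiple of $v_{k+1}$. Since $AV_k$ has full rank, this happens for some $y\ne0$ exactly when $v_{k+1}\in A\mathcal K_k$, that is, when $u_k^Tv_{k+1}=0$. Otherwise $r_k^O$ is a multiple of $v_{k+1}$, and $u_k^Tr_k^O=\rho_k$ because $r_k^O-r_k^G\in A\mathcal K_k$. ∎

Thus $\|r_k^O\|=\rho_k$ if and only if $v_{k+1}=\pm u_k$. If $a_k=1$, then $u_k\in\mathcal K_k$, and *no* basis gives the GMRES residual norm at step $k$. Some loss at stagnating steps is therefore unavoidable.

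## 3. A basis for Q-OR without breakdown

Fix $0<\eta<1$ and define
$$
\omega=\sqrt{1-\eta^2},\qquad \gamma=\frac{\eta}{1+\eta},\qquad \delta=\frac{1-\eta}{1+\eta},\qquad \theta=\eta\sqrt{\frac{2}{1+\eta}} .
$$
Note that $\delta+2\gamma=1$, $\theta^2=\eta(1-\delta)$, and $\eta<\theta<1$.

### 3.1. Construction of the basis

By Lemma 2.2, the vector $v_{k+1}$ has to be close to $u_k$. At the same time, the basis vectors must remain uniformly independent, even if many consecutive $u_k$ coincide. We reconcile these requirements with one auxiliary vector $w_k\in\mathcal K_{k+1}$. We start with
$$
v_1=b,\qquad w_0=\sqrt\gamma\,b .
$$
When discussing step $k$, $1\le k<d$, we abbreviate
$$
a=a_k,\quad s=s_k,\quad z=z_k,\quad q=q_k,\quad u=u_{k-1},\quad w=w_{k-1},\quad \xi=u^Tw .
$$

*Fast step* ($a\le\eta$). Here $\eta-a^2>0$, and we set
$$
v_{k+1}=u_k,\qquad w_k=\frac{as\,u+(\eta-a^2)z}{\sqrt{(1+\eta)(\eta-a^2)}} . \tag{3.1}
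$$

*Slow step* ($a>\eta$). Let
$$
g=\frac{z-\eta q}{\omega}=\frac{\eta s\,u+(1-a\eta)z}{\omega},\qquad
p=\frac{\sqrt\eta}{\omega}(z-q)=\frac{\sqrt\eta}{\omega}\bigl(su+(1-a)z\bigr). \tag{3.2}
$$
We have $\|g\|^2=1-2\eta(a-\eta)/\omega^2<1$ and $z^T(g+w)=(1-a\eta)/\omega>0$. Hence the quadratic polynomial
$$
T\mapsto\|g+Tw\|^2+T^2-1
$$
is negative at $0$ and positive at $1$. Let $T$ be its unique root in $(0,1)$. Put $C=(1-T^2)^{-1/2}$ and $S=CT$, so that $C^2-S^2=1$. We apply a hyperbolic rotation, as in Cholesky downdating [4]:
$$
v_{k+1}=Cg+Sw,\qquad \tilde w=Sg+Cw. \tag{3.3}
$$
Finally, we set
$$
w_k=\alpha\tilde w+\beta p, \tag{3.4}
$$
where $(\alpha,\beta)$ is obtained by normalizing the nonzero vector $\bigl(\sqrt\eta\,(a-\eta)/\omega,\ Cs\xi\bigr)$ to unit length.

In both cases $v_{k+1}$ is a unit vector of $\mathcal K_{k+1}$ with $z^Tv_{k+1}>0$. Therefore the construction always produces a basis. It uses no information from later steps.

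### 3.2. Two technical results

The first lemma is an inequality that telescopes when summed over $k$.

**LEMMA 3.1.** *For $1\le k<d$,*
$$
v_{k+1}v_{k+1}^T+\gamma u_{k-1}u_{k-1}^T+w_{k-1}w_{k-1}^T\ \succeq\ \delta z_kz_k^T+\gamma u_ku_k^T+w_kw_k^T. \tag{3.5}
$$

*Proof.* Consider a fast step. In the orthonormal pair $(u,z)$, the matrix
$$
(1+\eta)\bigl[(1-\gamma)u_ku_k^T+\gamma uu^T-\delta zz^T-w_kw_k^T\bigr]
$$
is represented by
$$
\begin{bmatrix}a^2+\eta&as\\ as&\eta-a^2\end{bmatrix}-\begin{bmatrix}\dfrac{a^2s^2}{\eta-a^2}&as\\ as&\eta-a^2\end{bmatrix}
=\begin{bmatrix}\dfrac{\eta^2-a^2}{\eta-a^2}&0\\0&0\end{bmatrix}\succeq0 .
$$
Since $ww^T\succeq0$, this proves (3.5).

For a slow step, we start from the identity
$$
(z-\eta q)(z-\eta q)^T=(1-\eta)^2zz^T+\eta(1-\eta)(zz^T-qq^T)+\eta(z-q)(z-q)^T .
$$
The orthonormal pairs $(u,z)$ and $(u_k,q)$ span the same plane, so $zz^T-qq^T=u_ku_k^T-uu^T$. Dividing the identity by $\omega^2$ gives
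$$
gg^T+\gamma uu^T=\delta zz^T+\gamma u_ku_k^T+pp^T .
$$
By (3.3), $v_{k+1}v_{k+1}^T+ww^T=gg^T+\tilde w\tilde w^T$. The left-hand side of (3.5) therefore equals
$$
\delta zz^T+\gamma u_ku_k^T+pp^T+\tilde w\tilde w^T .
$$
Since $\alpha^2+\beta^2=1$, the Cauchy–Schwarz inequality gives $pp^T+\tilde w\tilde w^T\succeq w_kw_k^T$. ∎

The second lemma shows that $w_k$ and $v_{k+1}$ do not drift away from $u_k$, however many slow steps occur.

**LEMMA 3.2.** *For $0\le k<d$, the number $\xi_k=u_k^Tw_k$ satisfies*
$$
\xi_k>0,\qquad \xi_k^2\ge\eta\,(\|w_k\|^2+\delta). \tag{3.6}
$$
*Moreover, $u_k^Tv_{k+1}\ge\theta$.*

*Proof.* We use induction. For $k=0$ we have $u_0^Tv_1=1$ and $\xi_0^2=\gamma=\eta(\gamma+\delta)$. Let $k\ge1$, assume (3.6) for $k-1$, and introduce the symmetric bilinear form
$$
[x,y]=(u_k^Tx)(u_k^Ty)-\eta\,x^Ty .
$$
The second inequality in (3.6) reads $[w_k,w_k]\ge\eta\delta$.

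In a fast step, $u_k^Tv_{k+1}=1$. With $N=(1+\eta)(\eta-a^2)$, formula (3.1) gives
$$
\xi_k=\eta s/\sqrt N>0,\qquad \|w_k\|^2=(a^2-2\eta a^2+\eta^2)/N .
$$
Hence $[w_k,w_k]=\eta(1-\eta)(\eta-a^2)/N=\eta\delta$.

Now consider a slow step. From (2.2), (3.2), and $z^Tw=0$, we obtain
$$
u_k^Tg=\frac s\omega,\quad u_k^Tp=\frac{\sqrt\eta\,s}{\omega},\quad u_k^Tw=a\xi,\quad g^Tw=\frac{\eta s\xi}{\omega},\quad p^Tw=\frac{\sqrt\eta\,s\xi}{\omega},
$$
$$
\|g\|^2=\frac{1-2a\eta+\eta^2}{\omega^2},\quad \|p\|^2=\frac{2\eta(1-a)}{\omega^2},\quad g^Tp=\frac{\sqrt\eta\,(1+\eta)(1-a)}{\omega^2}.
$$
Since $\xi,\alpha,C,S>0$ and $\beta\ge0$, it follows that $\xi_k>0$ and $u_k^Tv_{k+1}>0$. Using $\delta=(1-\eta)^2/\omega^2$ and $\eta<a\le1$, we also find
$$
\begin{aligned}
\phi:=[g,g]+\eta\delta&=\frac{(1-a)(1+a-2\eta^2)}{\omega^2}\ge0, &\qquad [g,w]&=\frac{s\xi(a-\eta^2)}{\omega}\ge0,\\
[p,p]-\eta\delta&=-\frac{\eta(a-\eta)^2}{\omega^2}, & [p,w]&=\frac{\sqrt\eta\,s\xi(a-\eta)}{\omega},\\
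[g,p]&=\frac{\sqrt\eta\,(1-a)(1+a-\eta-\eta^2)}{\omega^2}\ge0, & [w,w]-\eta\delta&\ge-s^2\xi^2 .
\end{aligned}
$$
The last inequality is the induction hypothesis.

We first treat $w_k$. Because $C^2-S^2=1$,
$$
[\tilde w,\tilde w]-\eta\delta=S^2\phi+2CS[g,w]+C^2\bigl([w,w]-\eta\delta\bigr)\ge-C^2s^2\xi^2 .
$$
Furthermore,
$$
[\tilde w,p]=S[g,p]+C[w,p]\ge Cs\xi\,\frac{\sqrt\eta\,(a-\eta)}{\omega}.
$$
Expanding (3.4), with $\alpha^2+\beta^2=1$ and $\alpha\beta\ge0$, we get
$$
[w_k,w_k]-\eta\delta\ \ge\ -\Bigl(\alpha\,Cs\xi-\beta\,\frac{\sqrt\eta\,(a-\eta)}{\omega}\Bigr)^2 .
$$
The right-hand side vanishes by the choice of $(\alpha,\beta)$. This proves (3.6).

We turn to $v_{k+1}$. In the same way,
$$
[v_{k+1},v_{k+1}]+\eta\delta=C^2\phi+2CS[g,w]+S^2\bigl([w,w]-\eta\delta\bigr)\ge C^2\psi(T\xi),
$$
where
$$
\psi(x)=\phi+\frac{2s(a-\eta^2)}{\omega}\,x-s^2x^2 .
$$
Since $1\ge u^Tv_{k+1}=C\eta s/\omega+S\xi$, we have
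$$
0<T\xi\le S\xi\le1. \tag{3.7}
$$
The function $\psi$ is concave, $\psi(0)=\phi\ge0$, and
$$
\omega^2\psi(1)=2s\omega(a-\eta^2)-\eta^2(1-a)^2 .
$$
The last expression is nonnegative, because $s\omega\ge s^2\ge1-a$ and $a-\eta^2\ge\eta(1-\eta)\ge\eta^2(1-a)$. Thus $\psi(T\xi)\ge0$. As $\|v_{k+1}\|=1$, we conclude that $(u_k^Tv_{k+1})^2\ge\eta-\eta\delta=\theta^2$. ∎

### 3.3. The main result

**THEOREM 3.3.** *Let $A$ be real and nonsingular, $\|b\|=1$, and $0<\eta<1$. The construction of Section 3.1 has no breakdown. For the resulting basis and every $k=1,\dots,d$:*

1. *The matrix $H_k$ is nonsingular, and*
$$
\|r_k^G\|\le\|r_k^O\|\le\frac1\theta\,\|r_k^G\|=\sqrt{\frac{1+\eta}{2\eta^2}}\;\|r_k^G\| .
$$
2. *If $\|r_k^G\|\le\eta\|r_{k-1}^G\|$, then $x_k^O$ is the GMRES iterate, regardless of the earlier steps.*
3. *The smallest singular value of $V_k$ satisfies*
$$
\sigma_{\min}(V_k)^2\ge\delta=\frac{1-\eta}{1+\eta}.
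$$

*Proof.* For $k=d$, the first two assertions hold for every basis. For $k<d$, they follow from Lemma 2.2, together with Lemma 3.2 and (3.1), respectively.

Since $\delta+2\gamma=1$, we have $v_1v_1^T=\delta z_0z_0^T+\gamma u_0u_0^T+w_0w_0^T$. Adding (3.5) for the steps $1,\dots,k-1$ gives
$$
V_kV_k^T\ \succeq\ \delta\sum_{j=0}^{k-1}z_jz_j^T+\gamma u_{k-1}u_{k-1}^T+w_{k-1}w_{k-1}^T. \tag{3.8}
$$
The sum is the orthogonal projector onto $\mathcal K_k$, which is the range of $V_k$. Hence the $k$ nonzero eigenvalues of $V_kV_k^T$ are at least $\delta$. ∎

If GMRES does not stagnate, we may take $\eta\ge\max_k a_k$. Then all steps are fast, and we recover the basis and the conclusion of [10, Theorem 3.1]. For an arbitrary system, the choice $\eta=1/(1+\varepsilon)$ gives $\|r_k^O\|\le(1+\varepsilon)\|r_k^G\|$ at every step. This includes nonsingular skew-symmetric matrices, to which the method of [10] does not apply.

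Near breakdowns are excluded as well.

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.3,*
$$
\kappa(V_k)\le\sqrt{k/\delta},\qquad \sigma_{\min}(H_k)\ge\frac{\theta\,\sigma_{\min}(A)}{\kappa(V_k)} .
$$

*Proof.* The first bound follows from $\|V_k\|\le\sqrt k$. For $k<d$, the projection of $v_{k+1}$ onto $A\mathcal K_k$ has norm at most $\sqrt{1-\theta^2}$. Hence the distance from $AV_ky$ to $\operatorname{span}\{v_{k+1}\}$ is at least $\theta\|AV_ky\|$. By (2.1),
$$
\|V_k\|\,\|H_ky\|\ge\|V_kH_ky\|\ge\theta\|AV_ky\|\ge\theta\,\sigma_{\min}(A)\,\sigma_{\min}(V_k)\,\|y\| .
$$
For $k=d$, the same chain holds because $V_dH_d=AV_d$. ∎

## 4. Optimality properties of the basis

### 4.1. Sharpness of the constants

We compare our basis with all other bases, including those chosen with knowledge of the whole GMRES convergence curve. Call a basis *$\eta$-exact* if it has property 2 of Theorem 3.3.

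We use the fact, due to Greenbaum, Pták, and Strakoš [6], that every sequence $1=\rho_0\ge\dots\ge\rho_{n-1}>\rho_n=0$ is a GMRES convergence curve. For example, take $b=\sum_{k=1}^n(\rho_{k-1}^2-\rho_k^2)^{1/2}e_k$, and let $A$ map $b,e_1,\dots,e_{n-1}$ to $e_1,e_2,\dots,e_n$.

**THEOREM 4.1.** *Let $0<\eta<1$.*

1. *For every $\delta'>\delta$, there is a system for which every $\eta$-exact basis has $\sigma_{\min}(V_d)^2<\delta'$.*
2. *For every $\theta'>\theta$, there is a system for which every $\eta$-exact basis with $\sigma_{\min}(V_d)^2\ge\delta$ has $\|r_1^O\|>\rho_1/\theta'$.*
3. *If $a_1=1$, then every basis with $\|r_1^O\|\le\rho_1/\theta$, whether $\eta$-exact or not, has $\sigma_{\min}(V_2)^2\le1-\theta<\frac32\delta$.*

*Proof.* The signs of the basis vectors affect neither the singular values nor the residuals, so we choose them freely.

For the first assertion, take $n=m+1$ and $a_1=\dots=a_m=\eta$. By Lemma 2.2, an $\eta$-exact basis is $u_0,\dots,u_m$. Its Gram matrix is the Kac–Murdock–Szegő matrix [9], with entries $\eta^{|i-j|}$. The Rayleigh quotient at $(1,-1,1,\dots)^T$ is
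$$
1+2\sum_{l=1}^m\Bigl(1-\frac{l}{m+1}\Bigr)(-\eta)^l ,
$$
which tends to $1-2\eta/(1+\eta)=\delta$ as $m\to\infty$.

For the second assertion, take $n=m+2$, $a_1=1$, and $a_2=\dots=a_{m+1}=\eta$. Then $u_1=b$, and an $\eta$-exact basis has the form
$$
v_1=b,\qquad v_2=cb+\sqrt{1-c^2}\,z_1,\qquad v_{j+2}=u_{j+1},\quad j=1,\dots,m,
$$
with $|c|=\rho_1/\|r_1^O\|$. Define
$$
X_j=(-1)^{j-1}\Bigl(1-\frac{j-1}{m}\Bigr)\frac c\eta,\qquad \mu_j=X_j-\eta X_{j+1},\qquad y=\Bigl(-\frac{(1+\eta)c}{\eta},\,1,\,\mu_1,\dots,\mu_m\Bigr)^T .
$$
Since $X_{m+1}=0$ and $u_{j+1}-\eta u_j=\omega z_{j+1}$, summation by parts gives
$$
V_dy=-\frac{(1-\eta)c}{\eta}\,b+\sqrt{1-c^2}\,z_1+\omega\sum_{j=1}^mX_jz_{j+1}.
$$
We have the identity
$$
\omega^2X_j^2-\delta\mu_j^2=\delta\eta(X_j+X_{j+1})^2+\eta(1-\eta)(X_j^2-X_{j+1}^2),
$$
whose sum over $j=1,\dots,m$ is $(c^2/\eta)(\delta/m+1-\eta)$. Consequently,
$$
\begin{aligned}
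\|V_dy\|^2-\delta\|y\|^2
&=1-c^2-\delta+\frac{c^2}{\eta^2}\bigl[(1-\eta)^2-(1-\eta^2)\bigr]+\frac{c^2}{\eta}\Bigl(\frac\delta m+1-\eta\Bigr)\\
&=1-\delta-\frac{c^2}{\eta}\Bigl(1-\frac\delta m\Bigr).
\end{aligned}
$$
If $\sigma_{\min}(V_d)^2\ge\delta$, this quantity is nonnegative, so $c^2\le\theta^2/(1-\delta/m)$. For large $m$, this forces $|c|<\theta'$.

For the third assertion, $u_1=v_1$, and Lemma 2.2 gives $\sigma_{\min}(V_2)^2=1-|v_1^Tv_2|\le1-\theta$. Finally,
$$
1-\theta=\frac{\delta(1+2\eta)}{1+\theta}<\frac{\delta(1+2\eta)}{1+\eta}<\frac32\,\delta. \qquad ∎
$$

### 4.2. The condition number for a given system

Theorem 4.1 concerns the worst case. We now fix the system and an index $1\le m<d$, and we define
$$
\bar a=\max_{1\le k\le m}a_k,\qquad L_k=\sum_{j=0}^k\frac{\rho_k^2}{\rho_j^2},\qquad L=\max_{0\le k\le m}L_k,\qquad R=[u_0,\dots,u_m].
$$
The number $L\in[1,m+1]$ measures the length of the longest plateau of the GMRES convergence curve.

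The next lemma is a weighted Hardy inequality; compare [11]. Its proof adapts the Bellman function argument for the Carleson embedding theorem [12].

**LEMMA 4.2.** *We have $\|R\|^2\le4L$.*

*Proof.* Fix a vector $x$, and put $M_k=L_k/L\le1$ and $\Phi_k=(u_k^Tx)^2/(1+M_k)$. For $k\ge1$, relation (2.2) and the Cauchy–Schwarz inequality give
$$
\frac{(u_k^Tx)^2}{1+a_k^2M_{k-1}}\le\Phi_{k-1}+(z_k^Tx)^2 .
$$
Since $M_k=a_k^2M_{k-1}+1/L\le1$, we have $(1+a_k^2M_{k-1})^{-1}-(1+M_k)^{-1}\ge1/(4L)$. Therefore
$$
\frac{(u_k^Tx)^2}{4L}\le\Phi_{k-1}-\Phi_k+(z_k^Tx)^2 .
$$
This also holds for $k=0$, with $\Phi_{-1}=0$. Summation yields $\|R^Tx\|^2\le4L\|x\|^2$. ∎

**LEMMA 4.3.** *If $1/2\le\eta<1$, the basis of Section 3.1 satisfies $\|V_{m+1}\|\le5\sqrt L$.*

*Proof.* Write $w_k=\xi_k(u_k+f_k)$ with $f_k\in A\mathcal K_k$. By (3.6), $\|f_k\|^2\le(1-\eta)/\eta\le1$. We claim that
$$
f_k-\lambda_kf_{k-1}\in\operatorname{span}\{q_k\}\quad\text{for some }\lambda_k\in[0,a_k]. \tag{4.1}
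$$
In a fast step, $w_k\in\operatorname{span}\{u_k,q_k\}$, and we take $\lambda_k=0$. In a slow step, the vectors $g$, $p$, and $u$ lie in this plane, while $f_{k-1}$ is orthogonal to it. So (3.4) gives the inclusion with $\lambda_k=\alpha C\xi/\xi_k>0$. By the definition of $(\alpha,\beta)$,
$$
\xi_k\ge\alpha Ca\xi+\frac{\beta\sqrt\eta\,s}{\omega}=\alpha C\xi\Bigl(a+\frac{s^2}{a-\eta}\Bigr)=\alpha C\xi\,\frac{1-a\eta}{a-\eta}.
$$
Thus $\lambda_k\le(a-\eta)/(1-a\eta)\le a$, which proves (4.1).

For $i\le j$, relation (4.1) and the orthogonality of the $q_k$ give
$$
0\le f_i^Tf_j=\lambda_{i+1}\cdots\lambda_j\|f_i\|^2\le a_{i+1}\cdots a_j=u_i^Tu_j .
$$
The spectral radius of a nonnegative matrix is monotone in its entries [5]. Hence $\|[f_0,\dots,f_m]\|\le\|R\|$.

Finally, for $k\ge1$,
$$
v_{k+1}=(u_k^Tv_{k+1})u_k+(q_k^Tv_{k+1})q_k+\chi_kf_{k-1},
$$
where $\chi_k=0$ in a fast step and $\chi_k=S\xi$ in a slow step. All three coefficients have modulus at most one, the last by (3.7). The triangle inequality yields $\|V_{m+1}\|\le\|R\|+1+\|R\|\le5\sqrt L$. ∎

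**THEOREM 4.4.** *Let $1/2\le\eta<1$, $1\le m<d$, and $\hat\eta=\min(\eta,\bar a)$. Let $V$ be the basis of Section 3.1. Let $\tilde V$ be any basis for the same system whose Q-OR residual norms are at most $\rho_k/\theta$ for $k=1,\dots,m$. Then*
$$
\kappa(V_{m+1})\le5\sqrt{1+\eta}\,\sqrt{\frac{L}{1-\hat\eta}},\qquad
\kappa(\tilde V_{m+1})\ge\frac\theta3\sqrt{\frac{L}{1-\hat\eta}} .
$$
*In particular, $\kappa(V_{m+1})\le32\,\kappa(\tilde V_{m+1})$.*

*Proof.* The thresholds $\eta$ and $\hat\eta$ produce the same matrix $V_{m+1}$: either they are equal, or the first $m$ steps are fast for both. Theorem 3.3 therefore gives $\sigma_{\min}(V_{m+1})^2\ge(1-\hat\eta)/(1+\eta)$. With Lemma 4.3, this proves the first bound.

By Lemma 2.2, we may choose signs so that $u_j^T\tilde v_{j+1}\ge\theta$ for $0\le j\le m$. For $k\le m$, Lemma 2.1 gives
$$
\|\tilde V_{m+1}\|^2\ge\sum_{j=0}^k(u_k^T\tilde v_{j+1})^2=\sum_{j=0}^k\frac{\rho_k^2}{\rho_j^2}(u_j^T\tilde v_{j+1})^2\ge\theta^2L_k .
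$$
Hence $\|\tilde V_{m+1}\|\ge\theta\sqrt L$.

Now choose $k\le m$ with $a_k=\bar a$. Since $\theta\ge\hat\eta$ and $\bar a\ge\hat\eta$, each of the vectors $\tilde v_{k+1}-u_k$, $u_k-u_{k-1}$, and $u_{k-1}-\tilde v_k$ has norm at most $\sqrt{2(1-\hat\eta)}$. Thus
$$
\sigma_{\min}(\tilde V_{m+1})\le\frac{\|\tilde v_{k+1}-\tilde v_k\|}{\sqrt2}\le3\sqrt{1-\hat\eta},
$$
which proves the second bound. The quotient of the two bounds is $15(1+\eta)/(\sqrt2\,\eta)\le45/\sqrt2<32$. ∎

## 5. Implementation of the algorithm

The vectors $z_k$, $u_k$, and $w_k$ need not be stored. It is enough to keep their coordinates $\hat z$, $\hat u$, and $\hat w$ in the current basis. Steps 1 and 2 below follow [10, Algorithm 1].

**ALGORITHM 1** (Q-OR($\eta$)).

*Initialization:* $v_1=b$, $\hat u=1$, $\hat w=\sqrt\gamma$.

For $k=1,2,\dots$

1. Compute $Av_k$, $\|Av_k\|^2$, $t=V_k^TAv_k$, and the last column of $G_k=V_k^TV_k$.
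2. Solve $G_k\hat h=t$ and set $\zeta=(\|Av_k\|^2-t^T\hat h)^{1/2}$. If $\zeta=0$, set $h_{1:k,k}=\hat h$ and stop with the solution $V_kH_k^{-1}e_1$.
3. Set $\mu=\hat u^Tt$, $a=\zeta/\sqrt{\zeta^2+\mu^2}$, and $s=|\mu|/\sqrt{\zeta^2+\mu^2}$. If $\mu>0$, replace $\zeta$ by $-\zeta$.
4. Compute $\xi=\hat u^TG_k\hat w$ and $\|w\|^2=\hat w^TG_k\hat w$. Obtain from (3.1) or (3.3) the coefficients in $v_{k+1}=\tau_1u+\tau_2w+\tau_3z$. Set $\hat t=\tau_1\hat u+\tau_2\hat w$.
5. Set
$$
h_{k+1,k}=\frac{\zeta}{\tau_3},\qquad h_{1:k,k}=\hat h-h_{k+1,k}\hat t,\qquad v_{k+1}=\frac{Av_k-V_kh_{1:k,k}}{h_{k+1,k}} .
$$
6. Append a zero to $\hat u$, $\hat w$, and $\hat t$, and set $\hat z=(e_{k+1}-\hat t)/\tau_3$. Update $\hat w$ by (3.1) or (3.4), and then $\hat u$ by (2.2).
7. When the iterate is wanted, compute $x_k^O=V_kH_k^{-1}e_1$.

End For.

To verify the algorithm, note that $Av_k-V_k\hat h$ is the component of $Av_k$ orthogonal to $\mathcal K_k$. It has norm $|\zeta|$ and vanishes exactly when $k=d$. For $k<d$, write it as $\zeta z_k$. The condition $u_k^TAv_k=0$ becomes $a\mu+s\zeta=0$, which gives step 3. Steps 5 and 6 follow by eliminating $z_k$, which is possible because $\tau_3>0$.

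Each iteration needs one product with $A$, at most $2k$ independent dot products of length $n$, and one linear combination of the basis vectors. This is no more work on vectors of length $n$ than in [10, Algorithm 1]. If the Cholesky factor of $G_k$ is updated, the remaining work is $O(k^2)$. By Corollary 3.4, $\kappa(G_k)\le k/\delta$.

## 6. Conclusion

The no-breakdown hypothesis of the optimal Q-OR method can be removed at the price of an arbitrarily small relative increase of the residual norm, paid only at slow steps. The new basis satisfies, for every system, the singular value bound that the basis of GMRES residuals is guaranteed to satisfy when all steps are fast. Among $\eta$-exact bases this bound is sharp, and so is the accompanying residual factor. For $\eta\ge1/2$, the smallest condition number compatible with the residual bound is determined, up to an absolute factor, by the GMRES convergence curve, and our basis attains it up to that factor. We have not carried out a rounding error analysis or numerical experiments.
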